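# Minimax rates for single coefficients and variable selection in a sparse non-linear mixed-effects model with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Naveau, Delattre and Sansonnet showed that, in a sparse mixed-effects model whose regression function is Lipschitz and Lipschitz-stable, the posterior recovers the regression vector at the Euclidean rate $\epsilon_n=\sqrt{s\log p/n}$ of the linear model. We determine how much better individual coefficients can be recovered. The setting has one individual parameter, a known bi-Lipschitz regression curve, an intercept and $p>n$ independent standard Gaussian covariates.

First, one coefficient can be estimated at rate $\epsilon_n/\sqrt{\log(s\log p)}$. For some increasing function with slope arbitrarily close to one, no estimator does better, even when $s=2$. Second, the coefficients above the level $s^{(1-1/k)/2}\sqrt{\log p/n}$ can be selected without false positives, where $k$ is an integer attached to the curve. When smaller non-zero coefficients may be present, this exponent of $s$ is optimal for every curve, along a suitable sequence $(n,p,s)$. Each of the values $0,\frac14,\frac13,\frac38,\dots$ occurs.

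The upper bounds require $s\log p\le n/\log n$. The matching lower bounds require $s\le p^{1/3}$ and $s\log p\le\sqrt n$. A slightly weaker lower bound extends to $s\log p\le n^{1-\delta}$.

## 1 Introduction

In sparse linear regression with a good design, a single coefficient is much easier to recover than the whole vector. The Euclidean rate is $\epsilon_n=\sqrt{s\log p/n}$. Under a coherence condition, however, spike-and-slab posteriors contract in supremum norm at rate $\sqrt{\log p/n}$ and select the coefficients above that level (Castillo et al., 2015). With independent Gaussian covariates, one coefficient can be estimated at rate $n^{-1/2}$. An unknown design covariance adds only a term $\epsilon_n^2$ (Cai and Guo, 2017; see also Bradic et al., 2022). Selection and coordinatewise inference have been extended to linear mixed models by Jeong and Ghosal (2021) and Li et al. (2022), and inference to smooth monotone links by Yang et al. (2015).

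Naveau et al. (2024) studied a non-linear marginal mixed-effects model. They ask only that the regression function be Lipschitz and satisfy a stability inequality with some exponent $\eta$. For $\eta=1$ their Theorem 4 gives the linear rate $\epsilon_n$. They leave variable selection open. Their theorem bounds the error on each coefficient by $\epsilon_n$, and the linear theory suggests that a factor of at least $\sqrt s$ remains to be gained.

We show that this gain is impossible under their assumptions, even with independent Gaussian covariates, and we find the gain that is possible. We consider bi-Lipschitz regression curves, and our bounds match in the range $s\le p^{1/3}$, $s\log p\le\sqrt n$.

- For the estimation of one coefficient, the gain for the worst curve is exactly $\sqrt{\log(s\log p)}$.
- For selection in the presence of weak coefficients, the gain is $s^{1/(2k)}$. The integer $k$ is the largest Hermite rank found by zooming in on the curve. It is at most a constant times the distortion of the curve, and this order is attained.

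Several ingredients have earlier sources. Omitted covariates, or random effects that have been integrated out, change the coefficients of a non-linear model (Gail et al., 1984; Zeger et al., 1988). Here that role is played by covariates that are observed but too weak to be found, and we hide them by the second-moment method of Ingster et al. (2010). The Hermite rank of a link, or information exponent, governs the behaviour of algorithms for single-index models (Dudeja and Hsu, 2018; Ben Arous et al., 2021). The closest work is that of Damian et al. (2024), whose $\chi^2$ expansion we use in Section 5.4. They construct non-injective links that hide all low-order Hermite moments, and they prove lower bounds for restricted classes of algorithms. Our curves have a Lipschitz inverse, and our lower bounds apply to every procedure.

Section 2 presents the model and the assumptions. Section 3 states the results and describes the examples, and Section 4 concludes. The theorems are proved in Section 5. The appendices contain the technical lemmas and the construction of the curves.

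**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors and $S_b$ for the support of $b$. The letter $g$ denotes a standard normal variable and $\gamma$ its density. The Hermite polynomials $H_h$ are orthonormal for $\gamma$. For a curve $\Psi$ and $w\ge0$, we set $\Psi_w(x)=\mathbb E\Psi(x+wg)$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $n,p,s$ or the regression vector.

## 2 Model description

### 2.1 Non-linear marginal mixed-effects model

We take the model of Naveau et al. (2024) with a scalar individual parameter and common observation times $t_1,\dots,t_m$. Writing $F(\varphi)=(f(\varphi,t_1),\dots,f(\varphi,t_m))^\top$, it reads
$$
Y_i=F(\mu+G_i^\top b)+Z\xi_i+\varepsilon_i,\qquad \xi_i\sim\mathcal N(0,\Gamma),\quad \varepsilon_i\sim\mathcal N(0,\sigma^2I_m),\qquad 1\le i\le n. \tag{1}
$$
The curve $F$, the matrix $Z$ of full column rank and $\sigma>0$ are fixed and known. All random variables are independent, and $\Delta=Z\Gamma Z^\top+\sigma^2I_m$.

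The covariate vector is $V_i=(1,G_i)$ and the regression vector is $\beta=(\mu,b)$. It belongs to
$$
\mathcal B(s)=\{(\mu,b)\in\mathbb R\times\mathbb R^p:\ |S_b|\le s\}.
$$
We also write $\mathcal B_1(s)=\{\beta\in\mathcal B(s):0<\|\beta\|_\infty\le1\}$. From now on, "coefficient" means an entry of $b$.

We call a data-dependent set $\widehat S$ **$t$-correct** if
$$
\{j:|b_j|\ge t\}\subset\widehat S\subset S_b .
$$
Non-zero coefficients below $t$ are allowed and need not be found. We impose no beta-min condition.

### 2.2 Hermite index

For $\mu\in\mathbb R$ and $\tau>0$, let $\psi_h(\mu,\tau)=\mathbb E[F(\mu+\tau g)H_h(g)]\in\mathbb R^m$. By Mehler's formula, if $\tau^2=a^2+w^2$, then in $L^2(\gamma)$
$$
F_w(\mu+ax)=\sum_{h\ge0}\psi_h(\mu,\tau)\,(a/\tau)^h\,H_h(x). \tag{2}
$$

**Definition 1.** The *Hermite index* $k(F)$ is the smallest integer $k\ge1$ such that
$$
\liminf_{\tau\to0}\ \inf_{\mu\in\mathbb R}\ \tau^{-2}\sum_{h=1}^k\|\psi_h(\mu,\tau)\|^2>0 .
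$$

Theorem 3 shows that the index is finite under Assumption 1 below. Since $\psi_1(\mu,\tau)=\tau\,\mathbb EF'(\mu+\tau g)$, it then equals $1$ if $m=1$ or if $F'$ is uniformly continuous.

### 2.3 Assumptions

**Assumption 1 (Regression curve).** There are constants $0<\kappa\le K$ such that
$$
\kappa|x-y|\le\|F(x)-F(y)\|\le K|x-y|\qquad\text{for all }x,y\in\mathbb R.
$$
The ratio $L=K/\kappa$ is the *distortion* of $F$.

**Assumption 2 (Design and random effects).** The $G_i$ have law $\mathcal N(0,I_p)$. The eigenvalues of $\Gamma$ lie in a fixed compact subset of $(0,\infty)$.

**Assumption 3 (Dimensions).** We have $p>n$, $s\ge2$ and $s\log p\le n/\log n$.

**Assumption 4 (Range of the sharp lower bounds).** We have $s\le p^{1/3}$ and $s\log p\le\sqrt n$.

This is the most favourable case of Naveau et al. (2024). Assumption 1 implies their Lipschitz condition and, for every design, their stability condition with $\eta=1$. With probability tending to one, the columns of the design have norm of order $\sqrt n$ and the compatibility numbers at sparsity $O(s)$ are bounded below. The vectors of $\mathcal B_1(s)$ satisfy their bound on the signal. Their Theorem 4 therefore gives the Euclidean rate $\epsilon_n$.

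## 3 Minimax results

The rates are
$$
\epsilon_n=\sqrt{\frac{s\log p}{n}},\qquad r_n=\frac{\epsilon_n}{\sqrt{\log(s\log p)}},\qquad t_n(k)=\frac{\epsilon_n}{s^{1/(2k)}}=s^{\frac12(1-\frac1k)}\sqrt{\frac{\log p}{n}} .
$$

### 3.1 Estimation and selection rates

**Theorem 1 (Upper bounds).** *Suppose that Assumptions 1–3 hold, and let $k=k(F)$. There are a constant $C$ and procedures $\check b_j$, $\widehat S$ and $\hat b$ such that each of the following events has probability tending to one, uniformly in $\beta\in\mathcal B(s)$, $\Gamma$ and $j$:*

1. $|\check b_j-b_j|\le Cr_n$;
2. *$\widehat S$ is $Ct_n(k)$-correct;*
3. $\|\hat b-b\|_\infty\le C\,(r_n+t_n(k))$.

The proof is in Section 5.1. The procedures use $s$ but not $\Gamma$, and no claim is made about their running time. The next theorem shows that all three bounds are attained by one curve, which does not depend on $n$.

**Theorem 2 (Lower bounds).** *Let $k\ge1$, and let $m\ge4$ if $k\ge2$. There is a bi-Lipschitz curve $F$ with $k(F)=k$, of distortion at most an absolute constant times $k$, with the following property. Under Assumptions 2–4, for some $c>0$, all large $n$, every $\Gamma$ and all procedures $\check b_1$, $\widehat S$, $\hat b$, each of the following events has probability at least $1/3$ for some $\beta\in\mathcal B_1(s)$:*

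1. $|\check b_1-b_1|\ge cr_n$;
2. *$\widehat S$ is not $ct_n(k)$-correct;*
3. $\|\hat b-b\|_\infty\ge c\,(r_n+t_n(k))$.

*For $k=1$ and any $\delta\in(0,1)$, one can take $m=1$ and $F$ increasing with slope in $[1-\delta,1+\delta]$.*

The proof, in Section 5.2, remains valid when $\mu$ and $\Gamma$ are known. A contraction rate for the posterior of $b_1$ is also a rate for its posterior median. Hence, whatever the prior, the coordinatewise bound that follows from Naveau et al. (2024) cannot be improved under their assumptions by more than the factor $\sqrt{\log(s\log p)}$.

For instance, if $s$ and $p$ are powers of $n$, then $r_n\asymp\sqrt{s/n}$, against $1/\sqrt n$ in the linear model with the same design. Already for $s=2$ we have $\sqrt n\,r_n\to\infty$.

### 3.2 The selection exponent

For selection, the Hermite index gives the right exponent for every curve, not only for our examples.

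**Theorem 3 (Selection exponent).** *Suppose that Assumptions 1 and 2 hold.*

1. *We have $k(F)\le\min(L^2,CL)$ for an absolute constant $C$.*
2. *There are $c>0$ and a sequence $(n,p,s)$, satisfying Assumptions 3 and 4 with $n,s\to\infty$, along which every $\widehat S$ fails to be $ct_n(k(F))$-correct with probability at least $1/3$ for some $\beta\in\mathcal B(s)$.*

The proof is in Section 5.3. Consider the exponents $\theta$ for which selection at a level of order $s^\theta\sqrt{\log p/n}$ is possible throughout Assumption 3. By Theorems 1 and 3, the smallest one is $\frac12(1-1/k(F))$. By Theorem 2, the exponents that occur are exactly $0,\frac14,\frac13,\frac38,\dots$. The linear threshold always holds if $L<\sqrt2$. For large $L$ and $m\ge4$, the worst exponent is $\frac12-\Theta(1/L)$.

When $s\log p\gg\sqrt n$, the higher moments of the responses become informative, and the proof of Theorem 2 no longer applies. A polynomial improvement of $\epsilon_n$ that is valid for all curves remains impossible.

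**Theorem 4 (Larger supports).** *Let $\delta\in(0,1/2)$ and $m\ge2$. There is a bi-Lipschitz curve $F$ with the following property. Suppose that Assumptions 2 and 3 hold, that $s\le p^{1/3}$ and that $s\log p\le n^{1-\delta}$. Then, for every test of*
$$
b_1=0\qquad\text{against}\qquad b_1=\epsilon_n\,(s\log p)^{-\delta},
$$
*the two maximal error probabilities over $\mathcal B_1(s)$ have sum at least $1-o(1)$.*

The proof is in Section 5.4.

### 3.3 Examples of regression curves

Call a bi-Lipschitz curve $T$ a *template* if $T(x)=xe_1$ outside a compact set. Our examples are straight lines into which small copies of templates are inserted. The following four lemmas are proved in Appendix B.

**Lemma 1 (Smoothing imitates dilation).** *For each $\delta\in(0,1)$ there are $\lambda\in(0,1)$ and a smooth template $T:\mathbb R\to\mathbb R$ with $|T'-1|\le\delta$ such that*
$$
T(x)=\mathbb E\,T\big((1+\lambda)x+g\big)\qquad\text{for }|x|\le1/2 .
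$$

For this template, a coefficient $a$ alone looks like a coefficient $(1+\lambda)a$ accompanied by weak effects. The two regression functions differ only at extreme values of the covariate, which is the origin of the logarithm in $r_n$.

**Lemma 2 (Smoothing erases low orders).** *For each $k\ge2$ there is a smooth template $T:\mathbb R\to\mathbb R^4$, with $\kappa\ge1/6$ and $K\le Ck$ for an absolute constant $C$, whose coefficients satisfy:*

- *$\psi_h(0,1)=0$ for $1\le h<k$;*
- *$(\psi_1,\dots,\psi_k)(\mu,\tau)\ne0$ for all $(\mu,\tau)$.*

By (2), weak effects then reduce the visible effect of a coefficient $a$ to order $a^k$.

**Lemma 3 (Erasing several moments).** *For each $D\ge1$ there is a template $T:\mathbb R\to\mathbb R^2$ such that $\mathbb E[H_h(g)P(T(g))]=0$ for $1\le h\le D$ and every polynomial $P$ of degree at most $D$.*

Templates are padded with zero coordinates when needed. Given two templates $T^0,T^1$ with common constants $\kappa,K$, put $B^i(x)=T^i(x)-xe_1$, $\tau_l=2^{-l}$ and $\mu_l=1/l$. Define
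$$
F(x)=xe_1+\sum_{l\ge l_0}\tau_l\,B^{\,l\bmod2}\Big(\frac{x-\mu_l}{\tau_l}\Big),\qquad F^{[l]}(x)=\mu_le_1+\tau_l\,T^{\,l\bmod 2}\Big(\frac{x-\mu_l}{\tau_l}\Big). \tag{3}
$$

**Lemma 4 (Gluing).** *For $l_0$ large enough:*

1. *$F$ is bi-Lipschitz with constants $\min(\kappa,1/2)$ and $K$.*
2. *$F=F^{[l]}$ on $W_l=\{x:|x-\mu_l|\le1/(4l^2)\}$, and $\mathbb E\|(F-F^{[l]})(\mu_l+tg)\|^2\lesssim\tau_l^6$ for $0\le t\le2\tau_l$.*
3. *If both templates are smooth and their vectors $(\psi_1,\dots,\psi_k)$ never vanish, then $k(F)\le k$.*

## 4 Conclusion

Lipschitz continuity and Lipschitz stability give a non-linear model the Euclidean rate of the linear model, but not its coordinatewise rates. A theory of coordinatewise inference, or of selection at the linear threshold in the presence of weak effects, needs a further hypothesis on the regression function. For selection with Gaussian covariates, that hypothesis is exactly $k(F)=1$.

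The curves of Theorem 2 are smooth except at one point, near which their second derivative is unbounded. Our lower bounds therefore do not conflict with results for uniformly smooth links, nor with support recovery under a beta-min condition. We have not determined the exact rate for one coefficient when $s\log p\gg\sqrt n$, or whether the spike-and-slab posterior itself attains the rates of Theorem 1.

## 5 Proofs of main theorems

### 5.1 Proof of Theorem 1

Split the sample into three parts, each of size at least $\lfloor n/3\rfloor$. The first part provides a pilot estimator.

**Lemma 5.** *Under Assumptions 1–3, there are an estimator $\tilde\beta=(\tilde\mu,\tilde b)$ and a constant $C_0$ such that $\|\tilde\beta-\beta\|\le\bar\epsilon:=C_0\epsilon_n$ with probability tending to one, uniformly in $\beta\in\mathcal B(s)$ and $\Gamma$.*

This lemma and the next two are proved in Appendix A. We condition on the pilot and assume that its bound holds. Note that $\bar\epsilon\to0$.

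**Reduction to four parameters.** Fix $j$. Choose a unit vector $e\perp e_j$ such that $\tilde b$ lies in the span of $e$ and $e_j$. For a generic observation $(G,Y)$, put $U=e^\top G$ and $X=e_j^\top G$. For $\theta'=(\mu',\alpha',a',w')$ with $w'\ge0$, define
$$
M_{\theta'}=F_{w'}(\mu'+\alpha'U+a'X).
$$
Then $\mathbb E[Y\mid U,X]=M_\theta$ for $\theta=(\mu,e^\top b,b_j,w)$, where $w$ is the distance from $b$ to the span of $e$ and $e_j$. With $\tilde\theta=(\tilde\mu,e^\top\tilde b,\tilde b_j,0)$, we have $\|\theta-\tilde\theta\|=\|\beta-\tilde\beta\|\le\bar\epsilon$.

**Lemma 6.** *Let $1\le x\le2\log p$. From one further part of the sample, one can compute $\hat\theta=(\hat\mu,\hat\alpha,\hat a,\hat w)$ with $0\le\hat w\le\bar\epsilon$ such that, with probability at least $1-e^{-x}$,*
$$
\|M_{\hat\theta}-M_\theta\|_{L^2}\le\zeta(x):=C\sqrt{\frac{x+\log(s\log p)}{n}} .
$$

**One coefficient.** Apply Lemma 6 to the third part of the sample with $x=2\log(s\log p)$, and set $\check b_j=\hat a$. Let
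$$
\ell=(\hat\mu-\mu)+(\hat\alpha-e^\top b)U+(\hat a-b_j)X .
$$
For $w'\le\bar\epsilon$ we have $\|F_{w'}-F\|\le K\bar\epsilon$ everywhere. Assumption 1 then gives, pointwise,
$$
\kappa|\ell|\le\|M_{\hat\theta}-M_\theta\|+2K\bar\epsilon .
$$
Choose $R$ with $\mathbb P(|X|\ge R)=(s\log p)^{-1/2}$, so that $R^2\asymp\log(s\log p)$. Conditionally on $|X|\ge R$, the variables $1,U,X$ are orthogonal. Taking conditional $L^2$ norms, with $\hat\theta$ fixed, we obtain
$$
\kappa R\,|\hat a-b_j|\le(s\log p)^{1/4}\zeta(x)+2K\bar\epsilon\lesssim\epsilon_n .
$$
This proves assertion 1, with conditional failure probability at most $(s\log p)^{-2}$.

**Selection.** Apply Lemma 6 to the second part of the sample, for every $j$, with $x=2\log p$. With probability at least $1-1/p$, all $p$ bounds hold with $\zeta=\zeta(x)\asymp\epsilon_n/\sqrt s$. Put
$$
d(\theta')=\big\|M_{\theta'}-\mathbb E[M_{\theta'}\mid U]\big\|_{L^2},
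$$
so that $|d(\hat\theta)-d(\theta)|\le\zeta$. Let $\widehat S$ consist of the $j$ for which $|\tilde b_j|>\bar\epsilon$ or $d(\hat\theta)>\zeta$.

If $b_j=0$, then $|\tilde b_j|\le\bar\epsilon$ and $d(\theta)=0$, so $j\notin\widehat S$. If $|b_j|>2\bar\epsilon$, then $j\in\widehat S$. In the remaining case, $\tau=(b_j^2+w^2)^{1/2}\le3\bar\epsilon\to0$. Formula (2) and Definition 1 give
$$
d(\theta)^2=\sum_{h\ge1}\mathbb E\|\psi_h(\mu+(e^\top b)U,\tau)\|^2\Big(\frac{b_j}{\tau}\Big)^{2h}\ \ge\ c\,\tau^2\Big(\frac{b_j}{\tau}\Big)^{2k}\ \ge\ \frac{c\,b_j^{2k}}{(3\bar\epsilon)^{2k-2}} .
$$
Hence $d(\theta)>2\zeta$, and so $j\in\widehat S$, as soon as $|b_j|\ge C\epsilon_ns^{-1/(2k)}$ with $C$ large. This proves assertion 2.

**Supremum norm.** Set $\hat b_j=\check b_j\mathbf 1\{j\in\widehat S\}$. On the event just described, $|\widehat S|\le s$. The set $\widehat S$ is independent of the third part of the sample. A union bound over $\widehat S$ costs at most $s(s\log p)^{-2}\to0$, and assertion 3 follows. ∎

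### 5.2 Proof of Theorem 2

We first show that weak effects can be replaced by a smoothing of the curve. Among the coordinates larger than $p/2$, fix $s-1$ disjoint groups of size $M=\lfloor p/(2s)\rfloor$. Let $v$ be the random unit vector with one entry $(s-1)^{-1/2}$ in each group, at independent uniform positions, and zeros elsewhere.

For an independent copy $v'$ we have $v^\top v'=J/(s-1)$, where $J$ is binomial with parameters $s-1$ and $1/M$. If $s\le p^{1/3}$, then $M\ge p^{2/3}/4$, so
$$
\mathbb E\,p^{J/6}\le\big(1+p^{1/6}/M\big)^s\le\exp(4p^{-1/6})\longrightarrow1 . \tag{4}
$$

For $j\le p/2$, we compare two laws of the sample:

- $\bar P_{j,a,w}$ is the law under $\beta=(\mu,ae_j+wv)$, averaged over $v$.
- $Q_{j,a,w}$ has the same covariates, and $Y_i\mid G_i\sim\mathcal N(F_w(\mu+aG_{ij}),\Delta)$.

**Lemma 7.** *Under Assumptions 1–4 there is $c_0>0$ such that, for large $n$, the total variation distance between $\bar P_{j,a,w}$ and $Q_{j,a,w}$ is at most $1/10$ for all $\mu$, $a$, $j\le p/2$ and $w^2\le c_0\epsilon_n^2$.*

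The lower bound for selection follows from a statement that holds for any curve.

**Lemma 8.** *Suppose that Assumptions 1–4 hold. Let $(\mu,\tau)$, depending on $n$, satisfy*
$$
\frac{c_0\epsilon_n^2}{16}\le\tau^2\le c_0\epsilon_n^2,\qquad n\sum_{1\le h<k}\|\psi_h(\mu,\tau)\|^2=o(\log p).
$$
*Then there is $c>0$ such that, for large $n$ and all $\widehat S$ and $\hat b$, each of the events "$\widehat S$ is not $ct_n(k)$-correct" and "$\|\hat b-b\|_\infty\ge ct_n(k)$" has probability at least $1/3$ for some $(\mu,b)\in\mathcal B(s)$ with $\|b\|=\tau$.*

*Proof.* Let $a=c_1\tau s^{-1/(2k)}$ with $c_1\in(0,1)$, and let $w^2=\tau^2-a^2$. Let $Q_0$ be the law under which the $Y_i$ are $\mathcal N(\psi_0(\mu,\tau),\Delta)$ and independent of the covariates. We have $\sum_{h\ge1}\|\psi_h(\mu,\tau)\|^2\le K^2\tau^2$. By (2),
$$
\mathrm{KL}(Q_{j,a,w},Q_0)\le\frac n{2\sigma^2}\sum_{h\ge1}\|\psi_h(\mu,\tau)\|^2\Big(\frac a\tau\Big)^{2h}\le\Big(o(1)+\frac{K^2c_0c_1^{2k}}{2\sigma^2}\Big)\log p .
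$$
For $c_1$ small, Fano's inequality shows that every estimator of $j\le p/2$ has average error probability at least $0.8$ under the laws $Q_{j,a,w}$. By Lemma 7, its average error probability is at least $0.7$ under the laws $\bar P_{j,a,w}$.

An $a$-correct set meets $[1,p/2]$ exactly in $\{j\}$. An estimate with $\|\hat b-b\|_\infty<a/2$ also identifies $j$. Since $a\asymp t_n(k)$, the lemma follows. ∎

**The curve.** Let $T^0$ be the template of Lemma 1, with $\delta\le1/2$. Let $T^1$ be the template of Lemma 2 if $k\ge2$, and $T^1=T^0$ if $k=1$. Define $F$ by (3). Since $T^0$ is increasing, its coefficient $\psi_1$ never vanishes. Lemma 4 therefore gives distortion at most $Ck$ and $k(F)\le k$. For $k=1$, the slope of $F$ lies in $[1-\delta,1+\delta]$.

For odd $l$, Bessel's inequality and Lemma 4(2) give
$$
\sum_{1\le h<k}\|\psi_h(\mu_l,\tau_l)\|^2\lesssim\tau_l^6. \tag{5}
$$
In particular $k(F)=k$.

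**Selection.** Take the smallest odd $l$ with $\tau_l^2\le c_0\epsilon_n^2$. Assumption 4 gives $n\tau_l^6\to0$. By (5), Lemma 8 applies at $(\mu_l,\tau_l)$. This proves assertion 2, and the lower bound $ct_n(k)$ in supremum norm.

**One coefficient.** Take the smallest even $l$ with $\tau_l^2\le c_0\epsilon_n^2$, and put
$$
\mu=\mu_l,\qquad\tau=\tau_l\asymp\epsilon_n,\qquad R^2=8\log(s\log p),\qquad a=\frac{\tau}{2R},\qquad a'=(1+\lambda)a .
$$
Let $P$ be the law of the sample under $\beta=(\mu,ae_1)$. Then
$$
\mathrm{KL}(P,Q_{1,a',\tau})\le\frac n{2\sigma^2}\,\mathbb E\big\|F(\mu+ag)-F_\tau(\mu+a'g)\big\|^2 .
$$
By Lemma 4(2) and Jensen's inequality, replacing $F$ by $F^{[l]}$ changes each of the two functions by $O(\tau^3)$ in $L^2$. After this replacement, Lemma 1 shows that their difference vanishes when $|g|\le R$. Elsewhere it is at most $C\tau(1+|g|)$. Hence
$$
\mathrm{KL}(P,Q_{1,a',\tau})\lesssim n\tau^6+n\tau^2e^{-R^2/4}\lesssim n\tau^6+\frac1{s\log p}\longrightarrow0 .
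$$
By Pinsker's inequality and Lemma 7, the total variation distance between $P$ and $\bar P_{1,a',\tau}$ is at most $1/10+o(1)$. Their values of $b_1$ differ by $\lambda a\asymp r_n$. Under one of the two laws, any estimator therefore errs by at least $\lambda a/2$ with probability at least $1/3$. This proves assertion 1.

Assertion 3 follows by using whichever of the two lower bounds is larger. All the parameters used belong to $\mathcal B_1(s)$. ∎

### 5.3 Proof of Theorem 3

**Bounds on the index.** Suppose that the condition of Definition 1 fails for some $k\ge1$. Consider the curves $x\mapsto(F(\mu+\tau x)-F(\mu))/(\kappa\tau)$ along a sequence that witnesses the failure. By the Arzelà–Ascoli theorem and dominated convergence, a subsequence converges to a curve $\Psi$ with
$$
|x-y|\le\|\Psi(x)-\Psi(y)\|\le L|x-y|,\qquad\mathbb E[\Psi(g)H_h(g)]=0\quad(1\le h\le k).
$$
With $g'$ an independent copy of $g$, the Hermite expansion gives
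$$
1\le\tfrac12\mathbb E\|\Psi(g)-\Psi(g')\|^2\le\frac{\mathbb E\|\Psi'(g)\|^2}{k+1}\le\frac{L^2}{k+1}.
$$
Thus $k(F)\le L^2$.

For the linear bound, let $A=\sqrt k/(2e)$. We may assume that $A\ge1$. The entire function
$$
u(z)=\int\Psi'(y)\gamma(y-z)\,dy
$$
satisfies $\|u(z)\|\le Le^{(\operatorname{Im}z)^2/2}$ and vanishes to order $k$ at $0$. Schwarz's lemma on the disc of radius $\sqrt k$ gives $\|u(z)\|\le Le^{-k/2}$ for $|z|\le2A$.

Let $\xi$ be the sum of four independent uniform variables on $[-A/4,A/4]$. Define the probability density
$$
\omega(y)=N^{-1}\gamma(y)\,\mathbb Ee^{i\xi y}=N^{-1}\gamma(y)\Big(\frac{\sin(Ay/4)}{Ay/4}\Big)^4 .
$$
With absolute constants, $N\ge c/A$ and $\int|y|\,\omega(y)\,dy\le C/A$. For $|x|\le A$,
$$
\|(\Psi'*\omega)(x)\|=N^{-1}\big\|\mathbb E\big[e^{-\xi^2/2}u(x+i\xi)\big]\big\|\le CALe^{-k/2}.
$$
Also $\|\Psi-\Psi*\omega\|\le CL/A$ everywhere. Therefore
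$$
2A\le\|\Psi(A)-\Psi(-A)\|\le\frac{CL}A+CA^2Le^{-k/2}\le\frac{C'L}{A}.
$$
So $k$ is at most an absolute constant times $L$, which proves assertion 1.

**Optimality of the exponent.** Let $k=k(F)$. By minimality, there is a sequence $(\mu,\tau)$ with $\tau\to0$ along which
$$
\nu:=\tau^{-2}\sum_{1\le h<k}\|\psi_h(\mu,\tau)\|^2\longrightarrow0.
$$
The sum is empty if $k=1$. Let $s\to\infty$ so slowly that $s\nu\to0$ and $s\le\log(1/\tau)$. Let $n$ be the largest integer with $n\tau^2\le2c_0s\log n$, and let $p=n^2$.

Eventually $n\ge\lfloor\tau^{-2}\rfloor$, so $s\le\log n$ and Assumptions 3 and 4 hold. By maximality of $n$, we have $c_0\epsilon_n^2/2\le\tau^2\le c_0\epsilon_n^2$. Finally $n\tau^2\nu\le c_0s\nu\log p=o(\log p)$. Lemma 8 gives assertion 2. ∎

### 5.4 Proof of Theorem 4

Let $D=\lceil1/\delta\rceil$. Define $F$ by (3), with both templates equal to the template $T$ of Lemma 3. For a small constant $c_2$, take the smallest $l$ with $\tau_l^2\le c_2\epsilon_n^2$, and put $\tau=\tau_l\asymp\epsilon_n$. With $v$ as in Section 5.2, consider
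$$
\beta=(\mu_l,\tau u),\qquad u=\rho e_1+\sqrt{1-\rho^2}\,v,
$$
where $\rho=0$ or $\rho=\epsilon_n(s\log p)^{-\delta}/\tau$. It suffices to show that both mixtures over $v$ are within $o(1)$ of the same law in total variation.

Since $\tau\lesssim n^{-\delta/2}$ and $l\lesssim\log n$, all $n$ individual parameters lie in $W_l$ with probability tending to one. We may therefore replace $F$ by $F^{[l]}$. After an affine change of the responses, the model becomes
$$
Y=\tau\bar T(u^\top G)+\mathcal N(0,I_m),\qquad\bar T=\Delta^{-1/2}\big(T-\mathbb ET(g)\big).
$$

Let $\gamma_m$ be the standard normal density on $\mathbb R^m$, and $q(y)=\mathbb E\gamma_m(y-\tau\bar T(g))$. Let $Q$ be the law under which $Y$ has density $q$ and is independent of $G$. Expand the likelihood ratio of one observation with respect to $Q$ in Hermite polynomials of $u^\top G$, as in Damian et al. (2024). For unit vectors with $u^\top u'=t$, the two ratios have inner product $1+\sum_{h\ge1}\Lambda_ht^h$ in $L^2(Q)$, where
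$$
\Lambda_h=\int\frac{\big(\mathbb E[H_h(g)\gamma_m(y-\tau\bar T(g))]\big)^2}{q(y)}\,dy .
$$
Jensen's inequality gives $q\ge\gamma_m/2$ for small $\tau$. Using $\int\gamma_m(y-x)\gamma_m(y-x')/\gamma_m(y)\,dy=e^{x^\top x'}$, we get
$$
\Lambda_h\le2\sum_{d\ge1}\frac{\tau^{2d}}{d!}\,\big\|\mathbb E[H_h(g)\bar T(g)^{\otimes d}]\big\|^2 .
$$
By Lemma 3, the terms with $h\le D$ and $d\le D$ vanish. Bessel's inequality and the bound $\mathbb E\|\bar T(g)\|^{2d}\le C^dd!$ now give
$$
\sum_{h\ge1}\Lambda_ht^h\lesssim\tau^{2D+2}+\tau^2t^{D+1}\qquad(0\le t\le1).
$$

For two independent draws of $u$ we have $0\le t\le\rho^2+J/(s-1)$, so $t^{D+1}\lesssim\rho^{2D+2}+J/(s-1)$. The $\chi^2$ divergence of either mixture from $Q^{\otimes n}$ thus satisfies
$$
1+\chi^2\le\exp\big(Cn\tau^{2D+2}+Cn\tau^2\rho^{2D+2}\big)\ \mathbb E\,p^{\,Cc_2J},
$$
where $C$ does not depend on $c_2$. Here
$$
n\tau^{2D+2}\lesssim n^{1-\delta(D+1)}\to0,\qquad n\tau^2\rho^{2D+2}\lesssim(s\log p)^{1-2\delta(D+1)}\to0.
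$$
If $Cc_2\le1/6$, then (4) gives $\chi^2\to0$. ∎

## Appendix A Proofs of technical lemmas

### A.1 Proof of Lemma 5

Let $n_1$ be the size of the first part of the sample. The $V_i$ are isotropic and sub-Gaussian, and $s\log p=o(n)$. By the restricted isometry property (Vershynin, 2012, Theorem 5.65), with probability tending to one,
$$
\tfrac12\|x\|^2\le n_1^{-1}\sum_{i\le n_1}(V_i^\top x)^2\le2\|x\|^2\qquad\text{for all }(2s+1)\text{-sparse }x.
$$
Fix such a design. Let $\mathbf m(\beta')$ be the stacked vector of the $F(V_i^\top\beta')$. By Assumption 1, $\|\mathbf m(\beta')-\mathbf m(\beta'')\|\asymp\sqrt n\,\|\beta'-\beta''\|$ on $\mathcal B(s)$.

Let $\tilde\beta$ minimise the residual sum of squares over $\mathcal L=\mathcal B(s)\cap(n^{-1}\mathbb Z)^{p+1}$. The minimum is attained because the criterion is coercive. Choose $\beta^*\in\mathcal L$ with $\|\beta^*-\beta\|\le\sqrt{s+1}/n$.

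Take $\beta'\in\mathcal L$ with $\|\beta'-\beta\|\ge\epsilon_n$, and put $d=\mathbf m(\beta')-\mathbf m(\beta^*)$. For large $n$ we have $\|\mathbf m(\beta^*)-\mathbf m(\beta)\|\le\|d\|/4$. If $\beta'$ fits at least as well as $\beta^*$, the inner product of $d$ with the noise is therefore at least $\|d\|^2/4$. This has probability at most $\exp(-cn\|\beta'-\beta\|^2)$.

For $\varrho\ge1/n$, at most $p^s(3n\varrho)^{s+1}$ points of $\mathcal L$ lie within distance $\varrho$ of $\beta$. Summing over dyadic shells,
$$
\mathbb P(\|\tilde\beta-\beta\|>C_0\epsilon_n)\le\sum_{l\ge0}p^s\big(3n2^{l+1}C_0\epsilon_n\big)^{s+1}\exp\big(-c\,4^lC_0^2s\log p\big).
$$
Since $p>n$, this tends to zero for $C_0$ large. ∎

### A.2 Proof of Lemma 6

We use a minimum distance estimator in the manner of Yatracos (1985). Let $\Theta$ be an $n^{-1/2}$-net of $\{\theta':\|\theta'-\tilde\theta\|\le\bar\epsilon,\ w'\ge0\}$, with $|\Theta|\lesssim(s\log p)^2$. Put $N^2=1+U^2+X^2$. By Assumption 1,
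$$
\|M_{\theta'}-M_{\theta''}\|\lesssim N\|\theta'-\theta''\|\quad\text{pointwise.} \tag{6}
$$
Let $\mathcal T$ consist of the functions $(M_{\theta'}-M_{\theta''})/\|M_{\theta'}-M_{\theta''}\|_{L^2}$, over the pairs in $\Theta$ whose denominator is at least $n^{-1/2}$.

For $\phi\in\mathcal T$, put $m_\phi(\theta')=\langle M_{\theta'}-M_{\tilde\theta},\phi\rangle_{L^2}$. The observable variable $\phi^\top(Y-M_{\tilde\theta})$ has mean $m_\phi(\theta)$. Its second moment is at most $C\,\mathbb E[\|\phi\|^2(1+\bar\epsilon^2N^2)]$. We have $\mathbb E\|\phi\|^2=1$, and $\|\phi\|\lesssim\sqrt n\,N$ by (6). Splitting at $N^2=10\log n$ bounds this second moment by
$$
C\Big(1+\bar\epsilon^2\log n+n\,\mathbb E\big[N^4\mathbf 1\{N^2>10\log n\}\big]\Big),
$$
which is bounded under Assumption 3.

From a sample of size of order $n$ with bounded variance, the median of $\lceil8y\rceil$ block means estimates the mean within $C\sqrt{y/n}$ with probability at least $1-e^{-y}$, for $1\le y\le cn$ (Lugosi and Mendelson, 2019, Theorem 2). Take $y=x+2\log|\Theta|=o(n)$. With probability at least $1-e^{-x}$, the resulting estimates satisfy
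$$
\max_{\phi\in\mathcal T}|\hat m_\phi-m_\phi(\theta)|\lesssim\sqrt{y/n}.
$$

Let $\hat\theta$ minimise $\max_\phi|\hat m_\phi-m_\phi(\theta')|$ over $\theta'\in\Theta$, and let $\theta^*\in\Theta$ be nearest to $\theta$. By (6), $\|M_{\theta^*}-M_\theta\|_{L^2}\lesssim n^{-1/2}$. It follows that $\max_\phi|m_\phi(\hat\theta)-m_\phi(\theta^*)|\lesssim\sqrt{y/n}$. By the choice of $\mathcal T$, the norm $\|M_{\hat\theta}-M_{\theta^*}\|_{L^2}$ is either smaller than $n^{-1/2}$ or bounded by this maximum. The triangle inequality completes the proof. ∎

### A.3 Proof of Lemma 7

Put
$$
d(x,y)=\Delta^{-1/2}\big(F(\mu+ax+wy)-F_w(\mu+ax)\big).
$$
Then $\mathbb E\,d(x,g)=0$ and $\|d(x,y)\|\le(K/\sigma)\,w\,(1+|y|)$.

Consider the likelihood ratios of one observation, with respect to $Q_{j,a,w}$, for two values $v$ and $v'$. Their inner product is
$$
\mathbb E\exp\big(d(X,g)^\top d(X,g')\big),
$$
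where $g,g'$ are standard normal with correlation $t=v^\top v'\ge0$, and $X$ is an independent standard normal variable.

Mehler's formula, applied conditionally on $X$, gives $\mathbb E[d(X,g)^\top d(X,g')]\le t\,\mathbb E\|d(X,g)\|^2$. Now use $e^z\le1+z+z^2e^{|z|}$. For small $w$, the inner product is at most $1+C_1w^2t+C_1w^4$, where $C_1$ depends only on $K/\sigma$.

By Assumption 4, $nw^4\le c_0^2$. Also $nw^2/(s-1)\le2c_0\log p$. Hence
$$
1+\chi^2(\bar P_{j,a,w},Q_{j,a,w})\le e^{C_1c_0^2}\ \mathbb E\,p^{\,2C_1c_0J}.
$$
By (4), this is at most $1.04$ for $c_0$ small and $n$ large. The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/10$. ∎

## Appendix B Construction of the curves

Fix a smooth even function $\chi$, non-increasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

A *rescaling* of a curve $\Psi$ is a map $x\mapsto(\Psi(\mu+\tau x)-\Psi(\mu))/\tau$. Its Hermite coefficients of order $h\ge1$ are $\psi_h(\mu,\tau)/\tau$, and they pass to locally uniform limits. We use the following observation twice.

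> **(R)** Let $T$ be a smooth template. If $(\mu,\tau)$ leaves every compact subset of $\mathbb R\times(0,\infty)$, then every limit of the rescalings of $T$ is a non-zero linear map.

Indeed, along a subsequence either $\tau\to0$, or $\tau\to\infty$, or $\tau$ stays bounded and $|\mu|\to\infty$. In these three cases we use, respectively, that $T(x)-xe_1$ has a uniformly continuous derivative, is bounded, and has compact support. The limit is non-zero because it is bi-Lipschitz.

### B.1 Proof of Lemma 1

On the continuous functions supported in $[-1,1]$, consider the map
$$
B\longmapsto\chi(2x)\big[\lambda x+(B*\gamma)((1+\lambda)x)\big].
$$
Since $\|B*\gamma\|_\infty\le\sqrt{2/\pi}\,\|B\|_\infty$, this map is a contraction. Its fixed point satisfies $\|B\|_\infty\le5\lambda$. The fixed-point equation shows that $B$ is smooth and that $\|B'\|_\infty\le C\lambda$.

Take $T(x)=x+B(x)$ with $\lambda$ small. For $|x|\le1/2$,
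$$
T(x)=(1+\lambda)x+(B*\gamma)((1+\lambda)x)=\mathbb E\,T((1+\lambda)x+g).\qquad∎
$$

### B.2 Proof of Lemma 2

In the first two steps, all constants are absolute.

**A spiral.** Let $A=C_*\sqrt k$ with $C_*$ large. Define a template with values in $\mathbb R\times\mathbb C$ by
$$
\Psi(x)=\Big(x\,\big(1-\chi(x/A)\big),\ \ (5A+x)\,\chi\big(x/(4A)\big)\,e^{iAx}\Big).
$$
It is $CA^2$-Lipschitz. On $[-4A,4A]$ the second component has modulus $5A+x$, so $\|\Psi(x)-\Psi(y)\|\ge|x-y|$ there. If $\max(|x|,|y|)>4A$, the first components differ by at least $|x-y|/3$. Thus $\Psi$ has lower constant $1/3$.

**An exact correction.** The identity $\sqrt{h!}\,H_h(x)=\mathbb E(x+ig)^h$ gives, for $1\le h\le k$,
$$
\max\Big(|H_h(x)|,\ \frac{|x|^h}{\sqrt{h!}}\Big)\le\big(e(1+x^2/h)\big)^{h/2}\le e^{k/2+\sqrt k|x|}. \tag{7}
$$
We also have
$$
\mathbb E[e^{iAg}H_h(g)]=\frac{(iA)^he^{-A^2/2}}{\sqrt{h!}},\qquad xH_h=\sqrt{h+1}\,H_{h+1}+\sqrt h\,H_{h-1}.
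$$
The curve $\Psi$ differs from $(0,(5A+x)e^{iAx})$ by at most $7|x|\mathbf 1\{|x|>A\}$. For $C_*$ large, these facts and the Cauchy–Schwarz inequality yield
$$
\|\mathbb E[\Psi(g)H_h(g)]\|\le Ce^{-A^2/8}\qquad(1\le h<k).
$$

Let $\vartheta_h=\chi(\cdot/A)H_h$. By (7), the entries of the matrix $(\mathbb E[\vartheta_h(g)H_l(g)])_{1\le h,l<k}$ differ from those of the identity by at most $Ce^{5k-A^2/4}$. Its inverse therefore has norm at most $2$. Hence there are vectors $c_h\in\mathbb R^3$, with $\|c_h\|\le C\sqrt k\,e^{-A^2/8}$, such that
$$
\Psi^*=\Psi-\sum_{1\le h<k}c_h\vartheta_h
$$
is orthogonal to $H_1,\dots,H_{k-1}$.

By (7) again, the correction has Lipschitz constant at most
$$
Ck^2\exp\big(k\,(\tfrac12+2C_*-C_*^2/8)\big).
$$
This is at most $1/6$ for a large absolute constant $C_*$. So $\Psi^*$ is a smooth template with constants $1/6$ and $Ck$.

**A fourth coordinate.** By (R), the set $\mathcal K$ of the $(\mu,\tau)$ at which the coefficient $\psi_1$ of $\Psi^*$ vanishes is compact in $\mathbb R\times(0,\infty)$. For $a\ge1$, let
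$$
z_a=\frac{(-1)^k}{\sqrt{k!}}\ \frac{\big(\chi(\cdot/a)\,\gamma\big)^{(k)}}{\gamma}.
$$
This function is smooth and compactly supported. By integration by parts, it is orthogonal to $H_h$ for $h<k$.

It equals $H_k$ on $[-a,a]$ and is bounded by $C_k(1+|x|)^k$, uniformly in $a$. Thus $\mathbb E[z_a(\mu+\tau g)H_k(g)]\to\tau^k$ uniformly on $\mathcal K$ as $a\to\infty$. Fix $a$ such that this coefficient has no zero on $\mathcal K$. Then $T=(\Psi^*,\,z_a/\|z_a'\|_\infty)$ has all the required properties. ∎

### B.3 Proof of Lemma 3

For a plane curve $\Psi$ of at most linear growth, let $\Phi(\Psi)$ be the vector of the moments $\mathbb E[H_h(g)\Psi(g)^\alpha]$, for $1\le h\le D$ and multi-indices $1\le|\alpha|\le D$. We need a template with $\Phi(T)=0$.

**A step function with $\Phi=0$.** Let $x_0,\dots,x_D$ be the Gauss–Hermite nodes, with positive weights $\omega_i$. The map
$$
(y_0,\dots,y_D)\longmapsto\Big(\sum_i\int_{x_i}^{y_i}H_h\,\gamma\Big)_{0\le h\le D}
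$$
has an invertible Jacobian at $y=x$. For small $t$, the vector $(t,0,\dots,0)$ thus has a smooth preimage $y(t)$, and $y_i'(0)=\omega_i/\gamma(x_i)>0$.

Choose points $z_1,\dots,z_N\in\mathbb R^2$ such that no non-zero polynomial of degree at most $D$ vanishes at all of them. For a small $t>0$, set
$$
E_l=\bigcup_{i=0}^D\big[y_i((2l-1)t),\,y_i(2lt)\big],\qquad\Psi^\circ=\sum_{l=1}^Nz_l\mathbf 1_{E_l}.
$$
All these intervals are disjoint, and $\int_{E_l}H_h\gamma=0$ for $1\le h\le D$. Hence $\Phi(\Psi^\circ)=0$.

**This zero is non-degenerate.** To each endpoint $a$ of these intervals attach a smooth bump $\chi_a$ with $\chi_a(a)=1$, the supports being compact and disjoint. For small $c=(c_a)$, the map $S_c=\mathrm{id}+\sum_ac_a\chi_a$ is a diffeomorphism of $\mathbb R$, and
$$
\Phi(\Psi\circ S_c^{-1})=\Big(\int\Psi(x)^\alpha\,(H_h\gamma)(S_c(x))\,S_c'(x)\,dx\Big)_{h,\alpha}. \tag{8}
$$
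For $\Psi=\Psi^\circ$ and an endpoint $a$ of $E_l$, the derivative in $c_a$ at $0$ is $\pm\big(z_l^\alpha H_h(a)\gamma(a)\big)_{h,\alpha}$.

A vector orthogonal to all these derivatives defines polynomials $P_1,\dots,P_D$ such that $\sum_hP_h(z_l)H_h(a)=0$ at the $2D+2$ endpoints $a$ of each $E_l$. This forces $P_h(z_l)=0$ for all $h$ and $l$, and so $P_h=0$. The derivative is therefore onto. With $\Lambda$ a right inverse of it, there is a small $r>0$ such that
$$
\|\Phi(\Psi^\circ\circ S_{\Lambda y}^{-1})-y\|\le r/2\qquad\text{for }\|y\|\le r. \tag{9}
$$

**Approximation by templates.** The endpoints cut the line into finitely many open intervals $I$. Pick $x_I\in I$, and let $\varrho$ exceed all the $|x_I|$ and $\|z_l\|$.

Compactly supported diffeomorphisms of an open disc act transitively on ordered tuples of distinct points. So, for each $i>\varrho$, there is a diffeomorphism $\Theta_i$ of the plane, supported in the disc of radius $\varrho$, that sends each $(x_I,0)$ to within $1/i$ of $\Psi^\circ(x_I)$.

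Next choose an increasing piecewise linear homeomorphism $u_i$ of $\mathbb R$, equal to the identity for $|x|\ge i+1$, with $|u_i(x)|\le\max(|x|,\varrho)$. We require it to map each set $\{x\in I:|x|\le i,\ \mathrm{dist}(x,\partial I)\ge1/i\}$ so close to $x_I$ that $\Psi^i:=\Theta_i(u_i,0)$ is within $2/i$ of $\Psi^\circ$ on that set.

Each $\Psi^i$ is a template, $\|\Psi^i(x)\|\le\max(|x|,\varrho)$, and $\Psi^i\to\Psi^\circ$ almost everywhere. By (8) and dominated convergence, for large $i$ inequality (9) holds for $\Psi^i$ with $r$ in place of $r/2$. The continuous map $y\mapsto y-\Phi(\Psi^i\circ S_{\Lambda y}^{-1})$ then sends the closed ball of radius $r$ into itself. By Brouwer's theorem it has a fixed point $y$, and $T=\Psi^i\circ S_{\Lambda y}^{-1}$ is the required template. ∎

### B.4 Proof of Lemma 4

Let $A$ bound $\|B^0\|_\infty$, $\|B^1\|_\infty$ and the radii of their supports. The windows $W_l$ are disjoint. Choose $l_0$ such that $4A\tau_l\le1/(8l^2)$ for $l\ge l_0$. The $l$-th term in (3) is then supported in $W_l$, at distance at least $1/(8l^2)$ from its complement. In particular $F=F^{[l]}$ on $W_l$.

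**Assertion 1.** The partial sums in (3) are $K$-Lipschitz and converge uniformly, so $F$ is $K$-Lipschitz. If $x$ and $y$ lie in the same window, the lower constant is $\kappa$. Otherwise, if $x$ lies in the support of the $l$-th term, then $|x-y|\ge4A\tau_l$, and the same holds with $x$ and $y$ exchanged. Hence $\|F(x)-F(y)-(x-y)e_1\|\le|x-y|/2$.

**Assertion 2.** Outside $W_l$ we have $\|F(x)-F^{[l]}(x)\|\le2K|x-\mu_l|$. The expectation is therefore at most
$$
C\tau_l^2\,\mathbb E\big[g^2\mathbf 1\{|g|>2^l/(8l^2)\}\big]\lesssim\tau_l^6.
$$

**Assertion 3.** Suppose that $k(F)>k$. Then there are rescalings of $F$, at points $x_i$ and scales $t_i\to0$, that converge to a curve $\Psi$ orthogonal to $H_1,\dots,H_k$.

The terms of (3) with $\tau_l\le t_i^2$ contribute $O(t_i)$ to the $i$-th rescaling, uniformly. The other terms have $l\le2\log_2(1/t_i)$, so their supports are at least $c/\log^2(1/t_i)$ apart. For large $i$, at most one of them meets $[x_i-\sqrt{t_i},x_i+\sqrt{t_i}]$.

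Thus $\Psi$ is either $x\mapsto xe_1$ or a limit of rescalings of one template. By (R), it is a non-zero linear map or itself a rescaling of that template. In either case one of its first $k$ Hermite coefficients is non-zero, a contradiction. ∎
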